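# A SHARP STEP LENGTH THRESHOLD FOR SUPERLINEAR CONVERGENCE OF A PROJECTED INTERIOR-POINT METHOD IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step lengths allow the projected primal-dual interior-point method of Ulbrich and Ulbrich to converge superlinearly without a smoothing step. The analysis is local and uses their $L^\infty$-setting. It covers nonlinear control constrained problems whose solution satisfies strong strict complementarity and has a free boundary. The method starts near a central point whose bound multipliers have been shifted, the size of the shift being measured by $\rho\in[0,1)$. The critical step length is $4/(3+\rho^2)$. If the step lengths stay in a compact subinterval of $(0,4/(3+\rho^2))$ and the neighborhood is wide enough, then no nonincreasing sequence of barrier parameters gives better than linear convergence, and a scalar recursion describes the error up to a logarithmic factor. In particular, the best rate of the original full step method, started near the central path, is exactly $1/2$. If $\rho>0$ and steps beyond the critical length are admitted, then suitable parameters give R-superlinear convergence of order greater than one, with step lengths that tend to one.

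## 1. Introduction.

We study how fast a primal-dual interior-point method for control constrained problems can converge in function space. Ulbrich and Ulbrich [12] analyze two such methods. Their Algorithm PDPF takes a Newton step and projects the result onto a wide neighborhood of the central path. In an $L^\infty$-setting it converges linearly if the barrier parameter decreases slowly enough. Their Algorithm PDPFS replaces the projection by a smoothing step, which recomputes the control and the bound multipliers from a pointwise nonlinear equation. Under strict complementarity it converges superlinearly. This leaves open whether the linear rate of PDPF is a limitation of the method or of its analysis. Step lengths are suggested in [12, Remark 7.4], but not analyzed.

We show that the answer depends on the largest admissible step length $t_{\max}$, and we locate the transition exactly. We work under the $L^\infty$-assumptions of [12], with strong strict complementarity, a free boundary, and a small initial barrier parameter. The starting points lie near central points whose two bound multipliers have been raised by the same amount. A number $\rho\in[0,1)$ measures the resulting imbalance between slack and multiplier at the free boundary, with $\rho=0$ on the central path.

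For $t_{\max}<4/(3+\rho^2)$, Theorem 5.1 bounds the error from below by a multiple of $(1-t_{\max}/2)^k$. The bound holds for every problem in the class and every nonincreasing sequence of barrier parameters, provided that the step lengths stay away from zero and the neighborhood is wide enough. This rate is attained. For $\rho>0$ and $t_{\max}>4/(3+\rho^2)$, Theorem 6.1 constructs parameters for which the same method converges R-superlinearly. Thus a smoothing step is not needed for superlinear convergence, and with a large enough shift an arbitrarily small overrelaxation suffices. Near the central path the threshold is $4/3$ (Corollary 6.2).

Both results come from the layer around the free boundary in which slack and multiplier are both small. Below the threshold, the Newton steps equalize the two, the projection never acts in the core of the layer, and the layer shrinks by a bounded factor per step. Above the threshold, the imbalance grows until one variable becomes negative. We then keep the layer in an oscillation in which the projection acts at every step and the two variables exchange roles.

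We next relate this to earlier work. Linear convergence of primal-dual methods in function space was proved in [9, 12, 13]. Superlinear convergence was obtained by smoothing [12], an idea going back to Kelley and Sachs [3], and by eliminating the control [10]. The primal-dual active set method also converges superlinearly for control constraints [2]. Its loss of this property for obstacle and Signorini problems is studied in [8].

In finite dimensions, the closest lower bound is due to Monteiro and Wright [6]. They exclude superlinear convergence for a large class of methods when no strictly complementary solution exists. Mizuno [5] recovers it by estimating the optimal partition, and Sturm [11] by using second derivatives of the path. Our problems are strictly complementary, but nearly degenerate on all scales at once. The numbers $1-t/2$ and $4/3$ are familiar from Newton's method at singular solutions, where they are the rate and the stability limit of a constant overrelaxation $t$; see [1, 4, 7]. There one accelerates by alternating ordinary steps with steps of length close to two. Here the instability beyond the limit, combined with the projection, produces the acceleration. We know of no earlier threshold of this kind for interior-point methods in function space.

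Sections 2 and 3 fix the problem class and the algorithm. Section 4 reduces one iteration to a perturbed recursion in the plane. The lower bound is proved in section 5, and superlinear convergence in section 6.

**Notations.** We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, leb for Lebesgue measure, and $[x]_\pm=\max(\pm x,0)$. Pointwise statements hold for almost all $\xi\in\Omega$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the problem, the neighborhood parameters, $\rho$, and the bounds on the step lengths. They do not depend on $\xi$, the iteration index, or the barrier parameters.

## 2. Problem class and function space setting.

Let $\Omega\subset\mathbb R^n$ be a bounded domain, let $p\in[2,\infty)$, and let $a,b\in L^\infty$ satisfy $b-a\ge\nu>0$. The problem is

$$\min_{y\in Y,\;u\in L^p} J(y,u)\quad\text{s.t.}\quad c(y,u)=0,\quad a\le u\le b. \tag{2.1}$$

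Put $u_a=u-a$, $u_b=b-u$, and $w=(y,u,\lambda,z_a,z_b)$. The Lagrangian is $\ell=J+\langle\lambda,c\rangle-(z_a,u_a)_2-(z_b,u_b)_2$. With Banach spaces $Y,\Sigma,V,\Lambda$ as in [12], let

$$W_s=Y\times L^s\times\Sigma\times L^s\times L^s,\qquad W_s'=V\times L^s\times\Lambda\times L^s\times L^s,$$

$$G(w)=(\ell_y(w),\ell_u(w),c(y,u)),\qquad F_\mu(w)=(G(w),\;u_az_a-\mu,\;u_bz_b-\mu).$$

The derivative $DF$ of $F_\mu$ does not depend on $\mu$.

Fix $\gamma\in(0,1)$ and $\mu_{-\infty}>0$. The wide neighborhood $N(\mu)$ of [12] consists of the $w\in W_\infty$ that satisfy

$$a\le u\le b,\qquad u_az_a\ge\gamma\mu,\qquad u_bz_b\ge\gamma\mu \tag{2.2}$$

and one further condition: the multiplier of the bound farther from $u$ (at the midpoint, one of the two multipliers) is at most $2\max(\mu_{-\infty},\mu/\gamma)/\nu$. The projection $P_\mu$ onto $N(\mu)$ leaves $y,\lambda$ unchanged and acts on $(u,z_a,z_b)(\xi)$ as the Euclidean projection in $\mathbb R^3$.

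Let $\bar w\in W_\infty$ be a KKT point of (2.1). We use the following hypotheses, in which "near" refers to $W_\infty$.

**(H1)** $G:W_\infty\to V\times L^\infty\times\Lambda$ is differentiable near $\bar w$, and $G'$ is Lipschitz continuous on the points near $\bar w$ with $a\le u\le b$.

**(H2)** There is $\alpha\in L^\infty$, $\alpha\ge\alpha_0>0$, such that for all $d=(d_y,d_u,d_\lambda,d_a,d_b)\in W_\infty$,
$$\|\ell_u'(\bar w)d-(\alpha d_u-d_a+d_b)\|_\infty\le C\|d\|_{W_p}.$$

**(H3)** For small $\mu$ and $w\in N(\mu)$ near $\bar w$, divide the last two rows of $DF(w)$ by $u_a+z_a$ and $u_b+z_b$. The resulting operator has an inverse that is uniformly bounded from $W_s'$ to $W_s$ for $s=p$ and $s=\infty$.

**(H4)** For small $\mu$ there is $w(\mu)\in N(\mu)$ with $F_\mu(w(\mu))=0$ and $\|w(\mu)-\bar w\|_{W_\infty}\le C\sqrt\mu$.

**(H5)** There is $\kappa>0$ such that $\omega(s)=\operatorname{leb}\{\min(\bar u_a+\bar z_a,\bar u_b+\bar z_b)\le s\}$ satisfies $0<\omega(s)\le Cs^\kappa$ for all $s>0$.

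REMARK 2.1. Hypotheses (H1)–(H4) hold under the assumptions of the linear convergence theorem [12, Theorem 8.2]. Indeed, (H1) follows from (A1) and (A5)$_\infty$ of that paper, (H3) is its Lemma 5.1, and (H4) is its Lemma 6.2. Assumption (A5)$_\infty$ also gives
$$\ell_u=\beta(u)+\hat g_s(y,u,\lambda)-z_a+z_b,$$
where $\beta\in C^1(\mathbb R)$, $\beta'\ge\alpha_0$, and $\hat g_s:Y\times L^p\times\Sigma\to L^\infty$ is locally Lipschitz. Difference quotients then yield (H2) with $\alpha=\beta'(\bar u)$.

The upper bound in (H5) is the strong strict complementarity of [12, Definition 9.2]. The positivity of $\omega$ is what we mean by the presence of a free boundary.

**2.1. An example.** Minimize $\frac12\|y-y_d\|_2^2+\frac\alpha2\|u\|_2^2$ subject to $-\Delta y=u$, $y|_{\partial\Omega}=0$, and constant bounds $a<b$, on a smooth domain with $n\le3$. By [12, section 3.1.2] and Remark 2.1, (H1)–(H4) hold with $p=2$ and with $\alpha$ equal to the regularization parameter. The optimal control is the pointwise projection of $\bar\lambda/\alpha$ onto $[a,b]$. Suppose that $\bar\lambda\in C^1(\overline\Omega)$, that $\bar\lambda/\alpha$ takes one of the values $a,b$ in $\Omega$, and that $\nabla\bar\lambda\ne0$ wherever it does so in $\overline\Omega$. Then $cs\le\omega(s)\le Cs$ for small $s$, so (H5) holds.

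## 3. A projected method with step lengths.

**Algorithm PDPF(t).**

1. Choose $\tau>0$ and $w_0\in N(\tau^2)$. Set $\mu_{-1}=\tau^2$ and $k=0$.
2. Choose $\mu_k\in(0,\mu_{k-1}]$ and a step length $t_k>0$.
3. Solve $DF(w_k)\Delta w_k=-F_{\mu_k}(w_k)$ and set $w_{k+1}=P_{\mu_k}(w_k+t_k\Delta w_k)$.
4. Increase $k$ by one and return to step 2.

Algorithm PDPF of [12] is the case $t_k=1$, with a lower bound on $\mu_k/\mu_{k-1}$. We impose no such bound.

DEFINITION 3.1. *Let $\rho\in[0,1)$ and $\delta\in(0,1]$. A point $w_0\in N(\tau^2)$ is a* $(\rho,\delta,\tau)$-start *if*
$$\Big\|w_0-w(\tau^2)-\frac{2\rho\,\tau}{1-\rho}\,(0,0,0,\sqrt\alpha,\sqrt\alpha)\Big\|_{W_\infty}\le\delta\tau .$$

For $\rho=0$ these are the points close to the central path. The shift does not change $G$, and in the example it adds one constant to both multipliers. For small $\tau$ the shifted central point belongs to $N(\tau^2)$, so such starts exist.

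## 4. Analysis of the projected Newton step.

Hypotheses (H1)–(H5) are in force from now on.

**4.1. Reduction to a planar recursion.** At each $\xi$, call the bound closest to $\bar u(\xi)$ the *near* bound, choosing $a$ in case of a tie. Call the other one the *far* bound. For a point $w$, let $v/\alpha$ and $z$ be the slack and multiplier of the near bound, and let $f$ and $\zeta$ be those of the far bound. Then $\bar f\ge\nu/2$, $\bar\zeta=0$, and $\bar v\bar z=0$. Set

$$\bar x=\bar v-\bar z,\qquad X=|\bar x|=\bar v+\bar z,\qquad \sigma=v+z,$$

$$E=|v-\bar v|+|z-\bar z|,\qquad D=\|y-\bar y\|_Y+\|\lambda-\bar\lambda\|_\Sigma+\|\zeta\|_\infty .$$

Up to constant factors, $\|w-\bar w\|_{W_\infty}$ equals $D+\|E\|_\infty$, and $X$ equals the minimum in (H5). Primes on these variables denote values after one iteration. Let $\eta=\frac12\min(1,\kappa/p)$.

LEMMA 4.1. *There are $S_*,C_0>0$ with the following property. Let $w\in N(\mu)$, $t\in(0,2]$, and $\max(\|w-\bar w\|_{W_\infty},\sqrt\mu)\le S\le S_*$. Put $R=C_0S^{1+\eta}$. Then $w'=P_\mu(w+t\Delta w)$ is well defined, and*

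$$\|w'-\bar w\|_{W_\infty}\le CS,\qquad D'\le|1-t|D+R. \tag{4.1}$$

*Moreover, at almost every $\xi$ there is a* trial point

$$\begin{aligned}\tilde v&=v\Big(1-t\,\frac{v-\bar x}{\sigma}\Big)+\frac{t\alpha\mu}{\sigma}+n_1,\\ \tilde z&=z\Big(1-t\,\frac{z+\bar x}{\sigma}\Big)+\frac{t\alpha\mu}{\sigma}+n_2,\end{aligned}\qquad |n_1|+|n_2|\le R, \tag{4.2}$$

*such that*

$$v'=\tilde v+\pi_1z',\qquad z'=\tilde z+\pi_2v',\qquad 0\le c\pi_1\le\pi_2\le C\pi_1, \tag{4.3}$$

*where $\pi_1=\pi_2=0$ unless $v'z'=\gamma\alpha\mu$.*

*Proof.* Let $\hat w=w+\Delta w$, which exists by (H3). We have
$$DF(w)(\hat w-\bar w)=DF(w)(w-\bar w)-F_\mu(w).$$
The first three components on the right are $O(S^2)$ by (H1). After the scaling in (H3), the fourth is
$$r_a=\frac{\mu+(u_a-\bar u_a)(z_a-\bar z_a)}{u_a+z_a}.$$
Since $u_a+z_a\ge2\sqrt{\gamma\mu}$ and one of $\bar u_a,\bar z_a$ vanishes, $|r_a|\le CS$. Where $\bar u_a+\bar z_a>\sqrt S$, the denominator is at least $\sqrt S/2$, and so $|r_a|\le CS^{3/2}$. By (H5), $\|r_a\|_p\le CS^{1+\eta}$. The fifth component is analogous. Hence (H3) gives
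$$\|\hat w-\bar w\|_{W_\infty}\le CS,\qquad\|\hat w-\bar w\|_{W_p}\le CS^{1+\eta}.$$

The second row and (H1) now imply $\ell_u'(\bar w)(\hat w-\bar w)=O(S^2)$ in $L^\infty$. The row of the far bound gives $\hat\zeta=(\mu+\zeta(f-\hat f))/f=O(S^2)$. Therefore (H2) yields
$$\hat v-\hat z=\bar x+O(S^{1+\eta}). \tag{4.4}$$
The row of the near bound reads $z\hat v+v\hat z=vz+\alpha\mu$. Solving these two equations shows that $(1-t)(v,z)+t(\hat v,\hat z)$ has the form (4.2).

Project $w+t\Delta w$ pointwise onto the closed convex set (2.2). This set contains $w(\mu)$, so the result is within $CS$ of $\bar w$. Any point that close to $\bar w$ satisfies the remaining condition of $N(\mu)$: if $u\ge(a+b)/2$, for instance, then $\bar z_a=0$ and $z_a\le CS$. Thus the result is $w'$.

Let $m_1,m_2\ge0$ be the Lagrange multipliers of the near and far product constraints in this projection. The projection changes $(v/\alpha,z,\zeta)$ by
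$$(m_1z'-m_2\zeta',\;m_1v'/\alpha,\;m_2f').$$
The last component shows $m_2=O(S)$. Hence $m_2\zeta'=O(S^2)$, and this term can be absorbed in $n_1$. We obtain (4.3) with $\pi_1=\alpha m_1$ and $\pi_2=m_1/\alpha$.

Finally, either $\zeta'=(1-t)\zeta+t\hat\zeta$ or $\zeta'=\gamma\mu/f'$. Together with the $W_p$-bound for $\hat y$ and $\hat\lambda$, this proves the estimate for $D'$. ∎

**4.2. Pointwise estimates.** In this subsection $\xi$ is fixed. We use only (4.2), (4.3), and the fact that $(v,z)$ and $(v',z')$ are positive pairs with product at least $\gamma\alpha\mu$. These relations are homogeneous in $(v,z,\bar x,\sqrt\mu,R)$ and symmetric under $(v,z,\bar x)\mapsto(z,v,-\bar x)$. We call the projection *active* if $\pi_1>0$. In that case $v'z'=\gamma\alpha\mu$ and
$$c\,v'(v'-\tilde v)\le z'(z'-\tilde z)\le C\,v'(v'-\tilde v). \tag{4.5}$$

LEMMA 4.2.

(i) *We have $v'\ge[\tilde v]_+$ and $z'\ge[\tilde z]_+$. The projection is inactive if $\tilde v,\tilde z>0$ and $\tilde v\tilde z\ge\gamma\alpha\mu$.*

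(ii) *If $[\tilde v]_-,[\tilde z]_-,\sqrt\mu\le M$, then $v'-[\tilde v]_+$ and $z'-[\tilde z]_+$ are at most $C(\mu M)^{1/3}$.*

(iii) *If $\tilde v-\tilde z\ge L\ge\sqrt\mu$, then*
$$\frac{z'}{v'}\le C\,\frac{[\tilde z]_++[\tilde v]_-}{L}+C\Big(\frac{\mu}{L^2}\Big)^{1/3}.$$

*Proof.* Part (i) follows from (4.3). Parts (ii) and (iii) are immediate if the projection is inactive, so let it be active.

For (ii) we may assume $z'\le v'$. Then $z'\le C\sqrt\mu\le C(\mu M)^{1/3}$, and by (4.5)
$$(v'-[\tilde v]_+)^3\le v'^2(v'-\tilde v)\le Cv'z'(z'-\tilde z)\le C\mu M.$$

For (iii), if $v'\ge\frac12(\mu L)^{1/3}$, use $z'/v'=\gamma\alpha\mu/v'^2$. Otherwise $\tilde v\le v'\le L/2$, so $\tilde z\le-L/2$. Then (4.5) gives
$$\frac{z'}{v'}\le C\,\frac{v'-\tilde v}{z'-\tilde z}\le C\,\frac{(\mu L)^{1/3}+[\tilde v]_-}{L}.\qquad∎$$

Put $Q=R+\sqrt\mu$ and $\hat Q=Q+(Q^2E)^{1/3}$. Note that $\mu/\sigma\le CQ$.

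LEMMA 4.3. *For $t\in(0,2]$,*
$$\min(\tilde v,\tilde z)\le\min(v',z')\le2\min(v,z)+CQ. \tag{4.6}$$
*If $t\le4/3$, then*
$$\max(v',z')\le(1-t/2)\max(v,z)+tX+C\hat Q. \tag{4.7}$$
*If $t\in(0,2]$ and $\bar x\ge0$, then*
$$E'\le\big(|1-t|+4z/\sigma\big)E+C\hat Q, \tag{4.8}$$
$$E'\le C\big(|1-t|+z/\sigma\big)E+CQ. \tag{4.9}$$

*Proof.* By (4.2), the convex combination $(z\tilde v+v\tilde z)/\sigma$ equals $(2-t)vz/\sigma+O(Q)$. This proves (4.6) if the projection is inactive. If it is active, then $\min(v',z')\le C\sqrt\mu$.

By symmetry let $\bar x\ge0$, so that $\bar v=\bar x$ and $\bar z=0$. Then (4.2) becomes
$$(\tilde v-\bar v,\;\tilde z)=(1-t)(v-\bar v,\;z)+t\,\frac z\sigma\,(v-\bar v)\,(1,1)+O(Q).$$
Thus $\tilde E=|\tilde v-\bar v|+|\tilde z|$ is at most $(|1-t|+4z/\sigma)E+CQ$. Passing to positive parts does not increase $\tilde E$, and Lemma 4.2(ii) applies with $M=\tilde E+\sqrt\mu$. The quantity $(\mu M)^{1/3}$ is bounded both by $C\hat Q$ and by $M$. This gives (4.8) and (4.9).

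For (4.7), let $m=\max(v,z)$ and note that
$$\tilde v\le(1-t)v+\frac{tvz}{v+z}+tX+CQ.$$
The sum of the first two terms increases with $z$. For $z=m$ it is concave in $v$, with derivative $1-3t/4\ge0$ at $v=m$. Hence it is at most $(1-t/2)m$. The same argument applies to $\tilde z$, and the projection adds at most $C\hat Q$ to the positive parts. ∎

The next lemma shows that the recursion approaches $(\bar v,\bar z)$ once the perturbations are small compared with $X$, whatever the initial ratio $v/z$.

LEMMA 4.4. *Let $t_{\min}\in(0,1]$, $K\ge1$, and $\varepsilon>0$. There are an integer $I\ge2$ and $\varepsilon'>0$ with the following property. If $X>0$, $\sigma_i\le KX$, and*
$$t_j\in[t_{\min},4/3],\qquad Q_j\le\varepsilon'X\qquad(i\le j<i+I),$$
*then $E_{i+I}\le\varepsilon X$.*

*Proof.* We may assume $\bar x=1$. Write $o(1)$ for quantities that tend to zero with $\varepsilon'$, uniformly for fixed $K$ and $I$. As long as $\sigma\le K'=2K+2$, (4.2) and Lemma 4.2(ii) give
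$$v'\le[v(1-t(v-1)/\sigma)]_++o(1),\qquad z'\le[z(1-t/\sigma)]_++o(1).$$
The first bracket is at most $4/3$ if $v\le1$, and at most $v$ if $v\ge1$. With $\vartheta=1-t_{\min}/(2K')$ it follows that
$$v'\le\max(3/2,\vartheta v)+o(1),\qquad z'\le\vartheta z+o(1).$$
So $\sigma\le K'$ persists. Moreover, for each $\varepsilon_1>0$ there is $I_1$, independent of $I$, such that $v_j\le2$ and $z_j\le\varepsilon_1$ for $i+I_1\le j\le i+I$, provided that $\varepsilon'$ is small.

For the steps from these points, (4.2) gives
$$\tilde v-\tilde z=(1-t)(v-z)+t+o(1)\ge\min(t_{\min},2/3)-\varepsilon_1-o(1),$$
$$\tilde v\ge\frac v\sigma\big(z+(1-t)v+t\big)-o(1)\ge-o(1),\qquad\tilde z\le\varepsilon_1+o(1).$$
For small $\varepsilon_1$, Lemma 4.2(iii) yields $z'/\sigma'\le C\varepsilon_1+o(1)$. From index $i+I_1+1$ on, (4.8) therefore reads
$$E'\le\big(\max(1-t_{\min},1/3)+C\varepsilon_1\big)E+o(1).$$
Choose $\varepsilon_1$ so that the factor is less than one, then $I$ large, and then $\varepsilon'$ small. ∎

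**4.3. The imbalance near the free boundary.** Define the *imbalance* $\varrho=|v-z|/\sigma$. Setting $\bar x=n_1=n_2=0$ in (4.2) gives the *ideal trial point*. Its coordinates are
$$\frac\sigma2(1\pm\varrho)\Big(1-\frac{t(1\pm\varrho)}2\Big)+\frac{t\alpha\mu}\sigma=\frac\sigma2\big(A\pm(1-t)\varrho\big)+\frac{t\alpha\mu}\sigma, \tag{4.10}$$
where $A=A(t,\varrho)=1-t(1+\varrho^2)/2$. If $\mu=0$ and both coordinates are positive, the step multiplies the imbalance by $|1-t|/A$. For $t>0$ and $0\le\varrho<1$,
$$|1-t|<A(t,\varrho)\iff t<\frac4{3+\varrho^2}. \tag{4.11}$$
This is the source of the threshold.

LEMMA 4.5. *For small $\tau$, every $(\rho,\delta,\tau)$-start satisfies $\|w_0-\bar w\|_{W_\infty}\le C\tau$ and, on $\{X\le\delta\tau\}$,*
$$\frac{(v_0,z_0)}{\sqrt\alpha\,\tau}=\Big(1,\frac{1+\rho}{1-\rho}\Big)+O(\delta+\tau^\eta),\qquad\varrho_0=\rho+O(\delta+\tau^\eta).$$

*Proof.* The first bound follows from (H4). At $w(\tau^2)$ the Newton step for $\mu=\tau^2$ vanishes, so (4.4) gives $v-z=\bar x+O(\tau^{1+\eta})$. Since $vz=\alpha\tau^2$, both $v$ and $z$ equal $\sqrt\alpha\,\tau+O(X+\tau^{1+\eta})$. Now apply Definition 3.1. ∎

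## 5. Linear convergence below the threshold.

To the parameters of a run we attach the sequence
$$s_0=\tau,\qquad s_{k+1}=\max\big((1-t_k/2)s_k,\ \sqrt{\mu_k}\big). \tag{5.1}$$
We also set $\Gamma(t,\rho)=t\big(2-t(1+\rho^2)-(t-1)\rho\big)$. For $t\ge1$ and $\rho\ge0$ this function decreases in both arguments.

THEOREM 5.1. *Let (H1)–(H5) hold, let $\rho\in[0,1)$, and let*
$$0<t_{\min}\le1\le t_{\max}<\frac4{3+\rho^2},\qquad\gamma<\Gamma(t_{\max},\rho). \tag{5.2}$$
*Then there are $\delta,\tau_*,c,C>0$ such that the following holds for all $\tau\le\tau_*$. For every $(\rho,\delta,\tau)$-start, every nonincreasing choice of barrier parameters, and all $t_k\in[t_{\min},t_{\max}]$, Algorithm PDPF(t) is well defined and*
$$c\,s_k\le\|u_k-\bar u\|_\infty\le\|w_k-\bar w\|_{W_\infty}\le C\,s_k\Big(1+\ln\frac\tau{s_k}\Big)^2\qquad(k\ge0). \tag{5.3}$$
*Moreover, $|u_k-\bar u|\ge cs_k$ on a set of measure at least $\omega(cs_k)$. In particular,*
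$$\|u_k-\bar u\|_\infty\ge c\,\tau\,(1-t_{\max}/2)^k .$$

For step lengths as in (5.2), the condition on $\gamma$ holds whenever $\gamma\le(1-\rho^2)/4$. For $\rho=0$ it holds whenever $\gamma\le8/9$. For $\rho=0$ and $t_{\max}=1$ it is no restriction.

*Proof.* *Step 1: a comparison sequence.* We have $\sqrt{\mu_{k-1}}\le s_k$, and hence $s_k/3\le s_{k+1}\le s_k$. Put $l_k=1+\ln(\tau/s_k)$ and $S_k=s_kl_k^2$. Then $S_{k+1}\ge S_k/3$, and $S_j\le2S_k$ for $j\ge k$. Furthermore,
$$S_{k+1}-(1-t_k/2)S_k\ge c\,s_kl_k. \tag{5.4}$$
Indeed, if $s_{k+1}\ge(1-t_k/4)s_k$, then $S_{k+1}\ge(1-t_k/4)S_k$. Otherwise $l_{k+1}\ge l_k+t_k/4$, and so $S_{k+1}\ge(1-t_k/2)s_k(l_k^2+t_kl_k/2)$.

*Step 2: the upper bound.* Let $B\ge1$, and suppose that $\|w_j-\bar w\|_{W_\infty}\le BS_j$ for all $j<k$. We show that
$$\|w_k-\bar w\|_{W_\infty}\le CB^{1/3}S_k \tag{5.5}$$
with $C$ independent of $B$, provided that $\tau_*$ is small in terms of $B$. Fixing $B$ with $CB^{1/3}\le B$ then closes the induction.

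Apply Lemma 4.1 with $S=BS_j$. For $j<k$,
$$R_j\le CB^{1+\eta}\tau^\eta(s_j/\tau)^{\eta/2}s_j\le s_j,\qquad Q_j\le2s_j,\qquad\hat Q_j\le CB^{1/3}s_jl_j. \tag{5.6}$$
Write $\hat S_j=B^{1/3}S_j$. By (5.4), a sequence that satisfies
$$e_{j+1}\le(1-t_j/2)e_j+CB^{1/3}s_jl_j \tag{5.7}$$
and is at most a constant times $\hat S_j$ at its first index remains so up to index $k$. By (4.1) and (4.7), this applies to $D_j$ and to $\max(v_j,z_j)-2X$. Hence
$$D_j\le C\hat S_j,\qquad\sigma_j\le4X+C\hat S_j\qquad(j\le k). \tag{5.8}$$

It remains to bound $E_k$. The set $\{X=0\}$ is null, so by symmetry let $\bar x>0$. Since $t_{\max}<4/3$, there is $\varepsilon>0$ such that $E\le\varepsilon X$ implies
$$|1-t|+4z/\sigma\le1-t/2\qquad\text{for all }t\in[t_{\min},t_{\max}].$$
Take $I$ and $\varepsilon'$ from Lemma 4.4 with $K=5$. Let $i$ be the first index with $\hat S_i\le\varepsilon''X$, or $i=\infty$ if there is none. Here $\varepsilon''$ is a sufficiently small constant, independent of $B$.

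If $i=0$, then $E_0\le C\hat S_0\le\varepsilon X$. If $i\ge1$, then $X\le3^{I+1}\hat S_j/\varepsilon''$ for $j\le i+I$. By (5.8), $E_j\le\sigma_j+X\le C\hat S_j$ for $j\le\min(k,i+I)$, which settles the case $k\le i+I$. If $k>i+I$, then (5.6) and (5.8) allow us to apply Lemma 4.4 at index $i$, and $E_{i+I}\le\varepsilon X$.

In the cases not yet settled we have thus reached an index at which $E_j\le\varepsilon X$ and $E_j\le C\hat S_j$. From there on, (4.8) shows that $E_j$ satisfies (5.7). The inequality $E_j\le\varepsilon X$ persists because the last term in (5.7) is at most $C\varepsilon''X$. Hence $E_k\le C\hat S_k$, which proves (5.5). From now on $B$ is fixed.

*Step 3: the projection is inactive near the free boundary.* Choose $\rho_1\in(\rho,1)$ such that (5.2) still holds with $\rho_1$ in place of $\rho$. By (4.11) and compactness there is $\vartheta<1$ with $|1-t|\le\vartheta A$ and $A\ge c$ whenever $\varrho\le\rho_1$ and $t\in[t_{\min},t_{\max}]$. Both coordinates in (4.10) are then at least $c\sigma$.

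For $t\ge1$, put $d=(t-1)\varrho$. The product of these coordinates is
$$\frac{\sigma^2}4(A^2-d^2)+tA\alpha\mu+\frac{(t\alpha\mu)^2}{\sigma^2}\ \ge\ t\alpha\mu\big(A+\sqrt{A^2-d^2}\big)\ \ge\ t\alpha\mu(2A-d)=\Gamma(t,\varrho)\,\alpha\mu .$$
For $t<1$, the ideal trial point is a convex combination of $(v,z)$ and the ideal trial point for $t=1$. By concavity of the geometric mean, its product is at least
$$\big((1-t)\sqrt\gamma+t\sqrt{\Gamma(1,\rho_1)}\big)^2\alpha\mu.$$
In both cases the product is at least $\gamma_1\alpha\mu$ for a fixed $\gamma_1>\gamma$.

Let $\varepsilon_j=(X+R_j)/\sigma_j$. Each coordinate of the actual trial point differs from the ideal one by at most $2\varepsilon_j\sigma_j$. Hence there is $\varepsilon_*>0$ such that, if $\varrho_j\le\rho_1$ and $\varepsilon_j\le\varepsilon_*$, the projection is inactive and
$$\varrho_{j+1}\le\vartheta\varrho_j+C\varepsilon_j\le\rho_1, \tag{5.9}$$
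$$\sigma_{j+1}\ge(A-4\varepsilon_j)\sigma_j\ge(1-t_j/2)\,\sigma_j\exp\big(-C(\varrho_j+\varepsilon_j)\big). \tag{5.10}$$

*Step 4: the lower bound.* Fix $k$ and a point with $X\le\delta s_k$. We claim that $\varrho_j\le\rho_1$ and $\sigma_j\ge c_*s_j$ for all $j\le k$, with a constant $c_*$ determined below. Lemma 4.5 gives $\varrho_0\le\rho_1$. If the claim holds for all $i<j$, then by (5.6)
$$\varepsilon_i\le\frac1{c_*}\Big(\delta\,\frac{s_k}{s_i}+C\tau^\eta\Big(\frac{s_i}\tau\Big)^{\eta/2}\Big)\qquad(i<j).$$
This is at most $\varepsilon_*$ if $\delta$ and $\tau_*$ are small in terms of $c_*$. So (5.9) and (5.10) hold for all steps $i<j$.

Let $i_0\le j$ be the last index with $s_{i_0}=\sqrt{\mu_{i_0-1}}$; the index $0$ has this property. Since $w_{i_0}\in N(\mu_{i_0-1})$, we have $\sigma_{i_0}\ge2\sqrt{\gamma\alpha_0}\,s_{i_0}$. For $i_0\le i<j$ we have $s_{i+1}=(1-t_i/2)s_i$. Summing geometric series gives
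$$\sum_{i=i_0}^{j-1}\varepsilon_i\le C(\delta+\tau^\eta)/c_*\le1,$$
and then $\sum_{i=i_0}^{j-1}\varrho_i\le C$ by (5.9). Now (5.10) yields $\sigma_j\ge c_1s_j$, with $c_1$ independent of $c_*$. Taking $c_*=c_1$, and then $\delta$ and $\tau_*$ small, proves the claim.

Consequently,
$$\alpha|u_k-\bar u|\ge v_k-\bar v\ge\big(\tfrac12(1-\rho_1)c_1-\delta\big)s_k\qquad\text{on }\{X\le\delta s_k\}.$$
For small $\delta$ the factor is positive. The set has measure at least $\omega(cs_k)>0$. ∎

REMARK 5.2. The rate $1-t_{\max}/2$ is attained by $t_k=t_{\max}$ and $\sqrt{\mu_k}=\tau(1-t_{\max}/2)^{k+1}$. For full steps, $\rho=0$, and $\mu_k=\tau^2\theta^k$ with any $\theta\in(0,1)$, (5.3) gives
$$\lim_{k\to\infty}\|w_k-\bar w\|_{W_\infty}^{1/k}=\max(1/2,\sqrt\theta).$$
So, locally and under (H5), the short step restriction of [12, Theorem 8.2] can be dropped, but reduction factors below $1/4$ do not improve the rate. In the example of section 2.1, the measure estimate also gives $\|u_k-\bar u\|_1\ge cs_k^2$. There the controls do not converge superlinearly in any $L^s$-norm.

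## 6. Superlinear convergence above the threshold.

THEOREM 6.1. *Let (H1)–(H5) hold, and let $\gamma\in(0,1)$, $\rho\in(0,1)$, and $t_{\max}>4/(3+\rho^2)$. Then there are a number $r>1$ depending only on $\kappa/p$, constants $\delta,\tau_*,c,C>0$, step lengths $t_k\in(1,t_{\max}]$ with $t_k\to1$, and a nonincreasing sequence $(m_k)\subset(0,1)$ with the following property. For all $\tau\le\tau_*$ and every $(\rho,\delta,\tau)$-start, Algorithm PDPF(t) with $\mu_k=m_k\tau^2$ is well defined and*
$$\|w_k-\bar w\|_{W_\infty}\le C\,\tau\exp(-c\,r^k)\qquad(k\ge0).$$

*Proof.* We may assume $t_{\max}<2$.

*Step 1: the parameters.* Let $\chi=\eta/8$, let $n_0$ be the least integer with $(3/2)^{n_0}\ge2/\chi$, and set
$$I_0=n_0+4,\qquad r=(1-\chi)^{-1/I_0}.$$
Since $\eta\le1/2$,
$$r<3/2,\qquad r^2\le1+\eta/2\le(1-2\chi)(1+\eta). \tag{6.1}$$

The run begins with a fixed number $k_0$ of preparatory steps. To define them, fix $t_{\rm I}\in(4/(3+\rho^2),t_{\max})$ and iterate (4.10) with $\mu=0$ and $t=t_{\rm I}$, starting from $(1,\frac{1+\rho}{1-\rho})$. While $t_{\rm I}(1+\varrho)<2$, the step keeps both coordinates positive and multiplies $\varrho$ by
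$$\frac{t_{\rm I}-1}{A(t_{\rm I},\varrho)}\ge\frac{t_{\rm I}-1}{A(t_{\rm I},\rho)}>1.$$
Since $\rho>0$, we reach $t_{\rm I}(1+\varrho)\ge2$ after finitely many steps, possibly none. One further step, of length $t_{\max}$, produces one negative and one positive coordinate. These are the $k_0$ preparatory step lengths.

We renumber the iterates so that index $0$ follows the preparatory steps. For a small $\theta>0$ and $j\ge0$, define
$$\theta_j=\theta^{r^j},\qquad h_j=\theta_j^{1-\chi},\qquad\tau_0=\tau,\qquad\tau_{j+1}=\theta_j\tau_j,$$
and put $\tau_j=\tau$ for $j<0$. The preparatory steps use $\mu=\tau_0\tau_1=\theta\tau^2$. Step $j\ge0$ uses
$$t_j=1+h_j,\qquad\mu_j=\tau_{j+1}\tau_{j+2}. \tag{6.2}$$
Let $S_j=\tau(\tau_j/\tau)^{1-2\chi}$. For $j\ge0$ we have
$$\tau_j=\tau\,\theta^{(r^j-1)/(r-1)},\qquad S_{j+1}=\theta_j^{-\chi}h_jS_j,\qquad\tau_{j-I_0}\le\theta^{-2\chi/(r-1)}S_j. \tag{6.3}$$
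The last inequality follows from $r^{j-I_0}-1\ge(1-2\chi)(r^j-1)-2\chi$.

We shall prove
$$\|w_j-\bar w\|_{W_\infty}\le BS_j\qquad(j\ge0), \tag{6.4}$$
which implies the theorem. The constants are chosen in the order $\delta,\theta,B,\tau_*$. In the rest of the proof, $c$ and $C$ are independent of these four.

*Step 2: the preparatory steps.* By (4.1), the iterates stay within $C\tau$ of $\bar w$ during these steps, with $R\le C\tau^{1+\eta}$. Consider a point with $X\le\delta\tau$, and divide $(v,z)$ by $\sqrt\alpha\,\tau$. By Lemma 4.5 and (4.2), the trial points are within $O(\delta+\tau^\eta+\theta)$ of the fixed orbit from Step 1 as long as the projection has been inactive.

For small $\delta,\theta,\tau$, the projection is therefore inactive in the first $k_0-1$ steps. In the last one, the trial point has one negative coordinate and one coordinate of size at least $c\tau$. After the projection the latter lies in $[c\tau,C\tau]$, and the product of the two is $\gamma\alpha\tau_0\tau_1$. Thus, for a constant $K\ge2$, the property
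$$\{v_j,z_j\}=\Big\{g_j\tau_j,\ \frac{\gamma\alpha}{g_j}\,\tau_{j+1}\Big\}\quad\text{with}\quad g_j,\ \frac{\gamma\alpha}{g_j}\in\Big[\frac1K,K\Big] \tag{6.5}$$
holds for $j=0$ on $\{X\le\delta\tau\}$, even with $K/2$ in place of $K$.

Now suppose that (6.4) holds for all $j<k$. By (6.1), and for $\tau_*$ small in terms of $B$ and $\theta$, Lemma 4.1 applies with
$$R_j\le CB^{1+\eta}\tau^{1+\eta}(\tau_j/\tau)^{r^2}\le\theta^{1+r}\tau(\tau_j/\tau)^{r^2}=\tau_{j+2},\qquad Q_j\le2\tau_{j+1}\qquad(j<k). \tag{6.6}$$
This is the only use of the induction hypothesis. Steps 3–5 concern iterates with index at most $k$.

*Step 3: the oscillating layer.* Put $X_{-1}=\delta\tau$ and $X_j=h_j\tau_j/(8K)$ for $j\ge0$. For small $\theta$ this sequence decreases to zero. We claim that (6.5) holds at index $j$ wherever $X\le X_{j-1}$.

Suppose that (6.5) holds at index $j$ and that $X\le X_j$. By symmetry let $v=g_j\tau_j$. Then (4.2) and (6.6) give
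$$\tilde v=-h_jv+t_j\,\frac v\sigma\,\bar x+O(\tau_{j+1}),\qquad\tilde z=z\,(1+O(h_j)).$$
Since $\tau_{j+1}=\theta_j^\chi h_j\tau_j$ and $t_jX\le h_jv/4$, we have $-Ch_j\tau_j\le\tilde v<0$. The projection is therefore active, and $v'z'=\gamma\alpha\tau_{j+1}\tau_{j+2}$. From $z'\ge\tilde z\ge c\tau_{j+1}$ we get $v'\le C\tau_{j+2}$. By (4.5),
$$0\le z'-\tilde z\le C\,\frac{v'}{z'}\,(v'-\tilde v)\le C\theta_{j+1}h_j\tau_j\le Ch_j\tau_{j+1}.$$
Hence $z'=z(1+O(h_j))$. The two variables have exchanged roles, and
$$g_{j+1}=\frac{\gamma\alpha}{g_j}\,(1+O(h_j)).$$
As $\sum_jh_j\to0$ for $\theta\to0$, the accumulated factors stay in $[1/2,2]$. This proves the claim.

*Step 4: points that leave the layer.* Let $0<X\le\delta\tau$, and let $i\ge0$ be the index with $X_i<X\le X_{i-1}$. By symmetry let $\bar x=X$. Property (6.5) holds for $j\le i$, and
$$h_i\tau_i\le CX,\qquad\tau_{i+1}\le C\theta_i^\chi X\le X.$$

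In step $i$, (4.2) gives $|\tilde v|,|\tilde z|\le h_i\sigma_i+2\min(v_i,z_i)+2X+CQ_i\le CX$. By Lemma 4.2(ii) and (4.6),
$$\sigma_{i+1}\le CX,\qquad\min(v_{i+1},z_{i+1})\le C\tau_{i+1}.$$
In step $i+1$ we consequently have
$$\tilde v-\tilde z\ge tX-h_{i+1}\sigma-R\ge X/2,\qquad\tilde v\ge\frac v\sigma(z-h_{i+1}v+tX)-R\ge-R.$$
Also $\tilde z=\min(\tilde v,\tilde z)\le C\tau_{i+1}$ by (4.6). Lemma 4.2(iii) and (4.9) now give
$$z_{i+2}/\sigma_{i+2}\le C\theta_i^{2\chi/3},\qquad E_{i+2}\le CX.$$
Another application of (4.9) yields, for small $\theta$,
$$E_{i+3}\le\theta_i^{\chi/2}X. \tag{6.7}$$

Put $e_j=\max(E_j/X,h_j)$. If $e_j\le1/2$, then $z_j/\sigma_j\le2e_j$, and (4.9) becomes
$$E_{j+1}\le C(e_jE_j+\tau_{j+1}). \tag{6.8}$$
If also $j\ge1$ and $\tau_{j-1}\le X$, then $\tau_{j+1}/X\le\theta_j\theta_{j-1}\le h_j^2$, because $1/r\ge1-\chi$. In that case $E_{j+1}/X\le Ce_j^2$. So there is a constant $\varepsilon\in(0,1/2]$ such that $e_j\le\varepsilon$ implies $e_{j+1}\le\max(e_j^{3/2},h_{j+1})$. Since $h_j^{3/2}\le h_{j+1}$, induction gives
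$$e_{j+n}\le\max\big(e_j^{(3/2)^n},\,h_{j+n}\big)\qquad\text{if }j\ge1,\ e_j\le\varepsilon,\ \tau_{j-1}\le X. \tag{6.9}$$

Apply this with $j=i+3$ and $n=n_0$. By (6.7) and the choice of $n_0$ and $r$,
$$e_{i+3}^{(3/2)^{n_0}}\le\theta_i\le h_{i+I_0-1}.$$
Thus $e_j=h_j$ for all $j\ge i+I_0-1$.

For $j\le i$, (6.5) gives $E_j\le C\tau_j+X\le C\tau_{j-1}$. For $i<j\le i+I_0-1$, we have $E_j\le CX\le C\tau_{i-1}$. In both ranges $E_j\le C\tau_{j-I_0}$. By (6.3), $E_j\le B_1S_j$ there, with a constant $B_1\ge1$ that depends on $\theta$ but not on $B$, $\tau$, or $i$. For $j\ge i+I_0-1$ this bound propagates, since (6.8) and (6.3) give
$$E_{j+1}\le Ch_j(E_j+S_j)\le2C\theta_j^\chi B_1S_{j+1}\le B_1S_{j+1}. \tag{6.10}$$

*Step 5: the remaining points and variables.* Let $X>\delta\tau$, again with $\bar x=X$. Then $\sigma_0\le(1+C/\delta)X$ and $Q_j\le2\theta X/\delta$. If $\theta$ is small in terms of $\delta$, Lemma 4.4 provides an index $I\ge2$, independent of $\xi$, with $e_I\le\varepsilon$. Moreover, $\tau_{I-1}\le\tau_1\le X$. By (6.9) and $r<3/2$, there is an index $I_1=I_1(\delta,\theta)$ such that $e_j=h_j$ for $j\ge I_1$.

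Up to that index, (4.9) gives $E_j\le C^{j+1}\tau$. After enlarging $B_1$, still independently of $B$ and $\tau$, we have $E_j\le B_1S_j$ for $j\le I_1$. Estimate (6.10) extends this to all later indices.

Finally, $D_0\le C\tau$, and (4.1) and (6.6) give $D_{j+1}\le h_j(D_j+S_j)$. So the argument in (6.10) applies to $D_j$ as well. Altogether $\|w_k-\bar w\|_{W_\infty}\le CB_1S_k$. Choosing $B=CB_1$, and then $\tau_*$ so small that (6.6) holds, completes the induction for (6.4). ∎

For starting points near the central path, the two theorems give a complete alternative.

COROLLARY 6.2. *Let (H1)–(H5) hold, let $\gamma\le8/9$, and let $0<t_{\min}\le1\le t_{\max}$. The following are equivalent.*

(i) $t_{\max}\ge4/3$.

(ii) *For every $\delta>0$ and all sufficiently small $\tau$, some run of Algorithm PDPF(t) with $\|w_0-w(\tau^2)\|_{W_\infty}\le\delta\tau$ and $t_k\in[t_{\min},t_{\max}]$ converges R-superlinearly to $\bar w$ in $W_\infty$.*

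*Proof.* If $t_{\max}<4/3$, then $\Gamma(t_{\max},0)>8/9$, and Theorem 5.1 with $\rho=0$ excludes (ii). If $t_{\max}\ge4/3$, then Theorem 6.1 applies for every $\rho\in(0,1)$. For small $\rho$, the shifted central point of Definition 3.1 lies within $\delta\tau$ of $w(\tau^2)$. ∎

REMARK 6.3. Theorem 6.1 gives accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ Newton systems, whereas every run covered by Theorem 5.1 needs at least a constant times $\log(1/\varepsilon)$ of them as $\varepsilon\to0$. The order $r$ obtained here is close to one and has not been optimized, and the parameters (6.2) depend on the constants of the problem through $\theta$. We make no claim for a fixed $\rho$ with $t_{\max}$ exactly equal to $4/(3+\rho^2)$, for an exactly central start with $t_{\max}\ge4/3$, or for the $L^q$-setting with $q<\infty$.
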